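# Stride and speed limits for sidewinding in a planar lifting model

Claude

*Autonomous unpublished manuscript*

## Abstract

A sidewinding snake combines a horizontal bending wave with a vertical lifting wave. We study how far and how fast these waves can move an inextensible planar body that lifts itself by a negligible height. For every slip-free motion, the weight times the velocity of the center of mass equals the horizontal bending rate integrated against the lifting moment. Consequently, a body of weight $q$ per unit length, with lifting moment at most $\tau$ and curvature swinging once per cycle within $[-K,K]$, advances at most $4K\tau/q$ per cycle without slip. On a spatially periodic body with $K^2\tau/q\le1$, sidewinding with circular arcs attains this limit exactly. Among traveling waves whose tangent is never parallel to the direction of travel, no other gait does, so the quarter-period offset between the waves follows from optimality. Long finite bodies reach the same stride if their end sections are stronger. We extend the bound to Coulomb slip. When the curvature rate is instead limited to $\Omega$, the greatest slip-free speed of a periodic body tends to $\frac23\Omega\tau/q$ as the amplitude tends to zero. It is approached by a sidewinding wave with over 98% of its curvature energy in one sinusoid.

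**Keywords:** snake robots, sidewinding, kinematic locomotion, optimal gaits, actuator limits

## 1. Introduction

Sidewinders cross loose ground by lifting parts of the body from one track and laying them on the next. Their motion is well described by a horizontal and a vertical wave about a quarter period apart (Marvi et al., 2014; Astley et al., 2015). Gong et al. (2016) reduced recordings of these waves to a few modes, replayed them on a robot, and improved its agility by adjusting the coefficients. They left open how the interaction of the two waves determines the motion, and suggested optimizing over the model. This paper gives an exact relation between the waves and the motion of the center of mass, and uses it to find what such optimization can achieve.

The kinematics of sidewinding, with static tracks joined by lifted arches, was described by Gray (1946) and formalized by Burdick et al. (1993). Hu et al. (2009) represented lifting as a redistribution of weight along a planar body, and Zhang et al. (2021) explored sinusoidal gaits in that model. Ariizumi and Matsuno (2017) included lifting torques in a numerical comparison of three gaits. Chong et al. (2021) optimized contact patterns using geometric mechanics. Charles et al. (2023) showed by scaling and simulation that the ratio of muscle torque to weight controls which lifted gaits are feasible. Alben (2022) numerically minimized dissipated power over three-dimensional gaits and found sidewinding only as a local optimum. We know of no earlier proof that sidewinding is globally optimal among arbitrary bending and lifting patterns.

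Our approach describes the vertical wave by the moment needed to hold the body up. In the planar lifting model, this gives the following results.

- An identity relates both waves to the velocity at every amplitude. It bounds stride and speed, with or without Coulomb slip (Theorems 3.1 and 3.2).
- On a periodic body with $K^2\tau/q\le1$, a sidewinding gait of finite amplitude attains the slip-free stride bound (Theorem 3.3).
- Under either a transversality or a small-curvature condition, every slip-free maximizer moves through arches with three hinges. If its horizontal wave travels, it is that sidewinding gait (Theorem 4.1).
- For slip-free periodic bodies of small amplitude, we find the sharp speed limit and its unique velocity profile (Theorem 5.1).

Two ideas come from structural mechanics. The identity is a virtual-work argument in which a horizontal velocity plays the role of a vertical deflection. The three hinges resemble those in the plastic collapse of a clamped beam (Neal, 1977).

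## 2. Modeling the two body waves

### 2.1. Horizontal wave

Identify the ground with $\mathbb C$ and write $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. The backbone $z(s,t)$ is parameterized by arc length, with tangent $T=z'=e^{i\theta}$. We assume that $z$ is Lipschitz and that $\theta$ is Lipschitz in $t$, uniformly in $s$. For almost every $t$, the velocity $w=z_t$ and angular velocity $u=\theta_t$ satisfy
$$w'=iuT. \tag{1}$$

We assume that $u(\cdot,t)$ has bounded variation and call the measure $\nu=du$ the *bending rate*. For a smooth body with curvature $\kappa=\theta'$, it is $\kappa_t\,ds$. For a jointed robot it has an atom at each horizontal joint, equal to the joint velocity. Instantaneous statements are understood for almost every $t$.

A *free body* has $s\in[0,L]$. An *endless body* has $s\in\mathbb R$, with $\theta$, $w$, and all forces and moments periodic in $s$, of some period $L$. For endless bodies, integrals are over one period. The weight is $W=qL$, and the center of mass has velocity $V=L^{-1}\int w\,ds$.

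### 2.2. Vertical wave

The snakes of Gong et al. (2016) were about 48 cm long and cleared the ground by about 2 mm. Following Hu et al. (2009), we neglect the height and treat the normal ground load as a control. It is a nonnegative measure $p$, whose support is the *contact set*. Vertical force balance and moment balance about horizontal axes read
$$dF=q\,ds-dp,\qquad M'=iFT. \tag{2}$$
Here $F$ is the vertical shear force. The *lifting moment* $M\in\mathbb C$ is the horizontal part of the internal moment, including both pitch and roll. For a free body, $F(0-)=F(L+)=0$ and $M(0)=M(L)=0$.

Unless stated otherwise, we impose $|M|\le\tau$. We write $r=\sqrt{\tau/q}$ for the associated length.

### 2.3. Friction and gaits

**Definition.** A motion is *slip-free* if $w=0$ on the contact set.

**Definition.** A *Coulomb motion* has a friction force measure $f$, supported on the contact set, such that
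$$\langle w,df\rangle\le-\mu|w|\,dp,\qquad dn=df,\qquad N'=\langle iT,n\rangle,\qquad |N|\le\tau_h. \tag{3}$$
The in-plane force $n$ and moment $N$ obey the same end conditions as $F$ and $M$. Inertia is neglected. Friction may be anisotropic, with least coefficient $\mu>0$.

A slip-free motion needs no horizontal force, so it can be replayed on any such ground. For a free body with two distinct contact points, the replay is unique. Any other solution with the same shapes and loads differs by a rigid velocity field. Balanced forces do no work on that field, so by (3) it vanishes at the contacts, and hence everywhere.

**Definition.** A *gait* is a motion whose shape is periodic in time. Its displacement over one cycle is $D=\int V\,dt$, its *stride* is $|D|$, and its *joint travel* is $B=\iint d|\nu|\,dt$.

**Definition.** A gait is *single-swing with range $K$* if $\theta$ is $K$-Lipschitz in $s$ and, at almost every $s$, the curvature has one nondecreasing and one nonincreasing phase per cycle.

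The curvature at such a point has total variation at most $4K$ per cycle, so $B\le4KL$. This class contains every bounded curvature wave with a single temporal frequency, whatever its spatial profile. The horizontal waves extracted by Gong et al. (2016) have that form.

## 3. How the two waves determine motion

### 3.1. The two-wave identity

**Theorem 3.1.** *Every motion of a free or endless body satisfies*
$$WV=\int M\,d\nu+\int w\,dp. \tag{4}$$
*For a slip-free motion the last term vanishes.*

*Proof.* Integrate by parts twice, using (1) and (2):
$$WV-\int w\,dp=\int w\,dF=-\int iuFT\,ds=-\int uM'\,ds=\int M\,d\nu .$$
The boundary terms vanish by the end conditions or by periodicity. ∎

For a jointed robot that does not slip, (4) gives $WD=\sum_j\oint M_j\,d\alpha_j$, where $\alpha_j$ is the angle of horizontal joint $j$ and $M_j$ is the lifting moment there. Each joint contributes the area of a loop whose two coordinates come from different waves.

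### 3.2. Limits on stride and speed

**Theorem 3.2.** *Put $\tau_*=\tau$ for slip-free motions and $\tau_*=\tau+\tau_h/\mu$ for Coulomb motions. In one cycle, the center of mass travels a path of length at most $\tau_*B/W$. In particular, a single-swing gait with range $K$ satisfies*
$$|D|\le 4K\tau_*/q. \tag{5}$$
*Any such motion with $|\kappa_t|\le\Omega$ satisfies $|V|\le\Omega\tau_*/q$.*

*Proof.* For a Coulomb motion, integration by parts in (3) gives
$$\mu\int|w|\,dp\le-\int\langle w,dn\rangle=\int uN'\,ds=-\int N\,d\nu\le\tau_h\int d|\nu| .$$
Thus (4) yields $W|V|\le\tau_*\int d|\nu|$ in both cases, and the claims follow. ∎

These bounds need no assumption on the contact pattern, the amplitude, or the number of spatial modes.

### 3.3. The arc gait

Let
$$G(\alpha)=\int_0^\alpha \xi e^{i\xi}\,d\xi=(1-i\alpha)e^{i\alpha}-1.$$
Since $\frac{d}{d\alpha}|G|^2=2\alpha(1-\cos\alpha)$, there is a unique $h>0$ with
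$$|G(Kh)|=2K^2r^2. \tag{6}$$

**Definition.** Choose a wavelength $\lambda\ge2h$ and a wave speed $c>0$. Let $x=s-ct$, reduced modulo $\lambda$ to $[-\lambda/2,\lambda/2]$. The *arc gait* is
$$\theta=K\max(h-|x|,0),\qquad w=c(1-e^{i\theta}). \tag{7}$$
The straight parts carry load density $q$. The arch $|x|<h$ is unloaded, and each of its ends carries a point load $qh$.

The straight parts rest on parallel tracks. Each arch is an S-shaped pair of circular arcs joining one track to the next.

**Theorem 3.3.** *If $Kr\le1$, the arc gait on an endless body is slip-free, is single-swing with range $K$, and admits a lifting moment with $|M|\le\tau$. Its stride is exactly $4K\tau/q$, and its tangent is never parallel to $D$.*

Thus the slip-free bound (5) is attained at finite amplitude. At $Kr=1$, each arc turns through more than $120^\circ$.

A free body with the uniform limit $\tau$ cannot attain (5), because $|M(s)|\le Ws$ near its end. Strengthening the ends removes the obstruction.

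**Proposition 3.4.** *Let $Kr\le1$ and $\lambda>2h$. There are constants $R$ and $\tau_1$, independent of $L$, such that every free body with $L>2R$ can perform (7) without slip, with $|M|\le\tau$ on $[R,L-R]$ and $|M|\le\tau_1$ elsewhere.*

For a variable limit $\tau(s)$, identity (4) gives $W|D|\le4K\int\tau(s)\,ds$. These bodies attain that bound up to a factor tending to one as $L\to\infty$.

The same waveform nearly attains the Coulomb bound when the arch is only partly unloaded.

**Proposition 3.5.** *Suppose friction is isotropic and $\tau_h\le\mu\tau$. On an endless body, (7) with $h^2=4\tau_*/q$ is a Coulomb motion for suitable loads, with static forces inside the friction cone. Its stride is at least*
$$\frac{4K\tau_*}{q}\Big(1-\frac{K^2\tau_*}{9q}\Big).$$

These three results are proved in Appendix A.

## 4. Gaits of greatest stride

We now ask which features of the arc gait are forced.

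**Definition.** A *span* is an open interval between two contact points that contains no contact point. It is *active* if $w$ is not identically zero on it.

**Theorem 4.1.** *Let $Kr\le1$. Suppose that a slip-free, single-swing gait with range $K$ on an endless body has stride $4K\tau/q$, and put $e=D/|D|$. Assume either that the tangent is never parallel to $e$, or that $Kr\le1/6$.*

*(i) At almost every time, each active span $(a,a')$ bends at exactly one interior point $b$ and at both ends. The points $z(a),z(b),z(a')$ are collinear, and*
$$F(b)=0,\qquad M(a)=M(a')=-M(b)=\pm\tau e .$$

*(ii) If the horizontal wave travels, so that $\theta=\theta_0(s-ct)$ with $\theta_0$ periodic and one wavelength passing per cycle, then the motion is (7) with $h$ given by (6). This holds up to a planar isometry, reversal of $s$, and a shift of time.*

The proof is in Appendix B. The length of the straight parts is free. No form is assumed for the vertical wave.

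In (7) the curvature is odd about the middle of the arch, while the lifted interval and the speed $|w|$ are even. Gong et al. (2016) took the height to be proportional to the speed. That height vanishes exactly off the arches, and its fundamental harmonic is offset from that of the curvature by $\pm\pi/2$.

## 5. Speed and turning

### 5.1. Fastest gaits of small amplitude

The arc gait changes curvature abruptly. We now replace the range constraint by the rate constraint $|\kappa_t|\le\Omega$.

Let $y_*$ be the even function of period 8 given by
$$y_*(x)=\frac{7-x^2}{2}\quad(0\le x\le2),\qquad y_*(x)=\frac{(4-x)^2-1}{2}\quad(2\le x\le4).$$
It vanishes at $\pm3$, has $|y_*''|=1$, and has mean $3/2$.

**Theorem 5.1.** *Consider slip-free gaits of endless bodies with $|\kappa_t|\le\Omega$ and $|\theta|\le A\le1/2$.*

*(i) For an absolute constant $C$, every such gait satisfies $|V|\le(\frac23+CA^2)\,\Omega\tau/q$.*

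*(ii) A traveling wave of wavelength $16r/3$ has constant velocity with $|V|\ge(\frac23-\frac{A^2}{16})\,\Omega\tau/q$.*

*(iii) Suppose a sequence of such gaits has fixed $L$, $A\to0$, and mean speed tending to $\frac23\Omega\tau/q$. Then $L$ is a multiple of $16r/3$. Outside a vanishing fraction of the cycle, $\operatorname{Im}w$ approaches, in $C^1$, the set of translates of*
$$\pm\tfrac49\,\Omega r^2\,y_*\big(3s/(2r)\big).$$

The proof is in Appendix C. The limiting profile has two ground contacts per wavelength, a quarter wavelength apart. By Theorem 3.2, no slip-free gait of any amplitude exceeds the limiting speed by more than a factor $3/2$.

The curvature in (ii) is a triangular wave, so the backbone consists of clothoid arcs, a shape considered by Hirose (1993). Its Fourier coefficients have size proportional to $j^{-2}$ for odd $j$ and vanish for even $j$. One sinusoid therefore carries the fraction $96/\pi^4>0.985$ of its energy. Gong et al. (2016) likewise needed only one temporal sinusoid for their horizontal data. The theorem shows that optimality can produce such simple data, though not that snakes optimize this criterion.

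### 5.2. Reversal and agility

Take $Kr\le1$ and $\lambda=2h$ in the arc gait. Shifting the curvature by half a wavelength changes its sign, as does reflecting the body. The same horizontal wave therefore admits a second optimal load pattern, shifted in phase by $\pi$, with velocity $w=c(e^{iKh}-e^{i\theta})$. Switching patterns reflects the direction of travel in the body axis and preserves the speed. This is a reversal in the sense of Astley et al. (2015), without a reorientation stage.

Rotating the body itself is more restricted. Given a section of length $2\Lambda$ centered at $s_0$, define its *center* as the average of $z$ with weight $\max(1-|s-s_0|/\Lambda,0)$.

**Theorem 5.2.** *Consider a slip-free, single-swing gait of a free body with range $K$, where $Kr\le1/2$. Take two sections of length $2\Lambda$, at least $5r$ from the ends, whose centers remain at least $\Delta$ apart. The number of cycles needed for the line joining the centers to turn through $2\pi$ is at least*
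$$\frac{\pi q\Delta}{4K\tau\,(1+140r/\Lambda)} .$$

This count is the agility measure of Gong et al. (2016). The bound covers differential turns, turns in place, and reorientation between reversals, whenever they meet the hypotheses. The proof is in Appendix D.

## 6. Conclusions and future work

In the planar lifting model, slip-free displacement is the integral of lifting moment against horizontal bending, divided by weight. This gives stride and speed limits in terms of actuator specifications. Under the conditions of Theorems 3.3, 4.1 and 5.1, sidewinding is optimal and its waveform is determined.

Three constants remain undetermined: the best stride constant for a free body of uniform strength, the best slip-free speed constant at unrestricted amplitude (between $2/3$ and $1$ for endless bodies), and the best constant in Theorem 5.2. The model also treats the load as directly controllable and excludes gaits with large clearance or rolling. Realizing the optimal loads on hardware is a separate problem.

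## Appendix A: The arc gait

### Proof of Theorem 3.3

The fields (7) satisfy (1), since $u=-c\kappa$. They come from $z=Z(s-ct)+ct$, where $Z'$ is the tangent profile. The velocity vanishes on the contact set, and the curvature passes cyclically through $K,-K,0$. The gait is therefore slip-free and single-swing.

Put $\alpha=Kh$ and $G_1=G(\alpha)$. Direct integration gives
$$D=\int_{-h}^h(1-e^{i\theta})\,dx=-\frac{2i}{K}\,e^{i\alpha}\,\overline{G_1}. \tag{8}$$
By (6), $|D|=4K\tau/q$.

We have $|G(2.2)|>2$, so $Kr\le1$ implies $\alpha<2.2$. Since $\tan1.1<2.2$, convexity gives $\tan(\alpha/2)<\alpha$. Hence
$$\langle G_1,1\rangle=\sin\alpha\,\big(\alpha-\tan\tfrac\alpha2\big)>0,\qquad \langle G_1,e^{i\alpha}\rangle=1-\cos\alpha>0. \tag{9}$$
As $\alpha<\pi$, it follows that $\langle G_1,e^{i\xi}\rangle>0$ throughout $[0,\alpha]$. By (8),
$$\langle iT,D\rangle=-\tfrac2K\langle G_1,e^{i(\alpha-\theta)}\rangle\ne0,$$
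so $T$ is never parallel to $D$.

To solve (2), take $F=qx$ on the arch and $F=0$ on the straight parts. On the arch put
$$M=\frac{iq\,e^{i\alpha}}{K^2}\;\overline{\big(G(K|x|)-G_1/2\big)},$$
and extend it as a constant over the straight parts. By (6), it remains to prove
$$|G(\xi)-G_1/2|\le|G_1|/2\qquad(0\le\xi\le\alpha).$$

Equality holds at both endpoints. The square of the left side has derivative $2\xi\psi(\xi)$, where
$$\psi(\xi)=1-\langle1+G_1/2,\,e^{i\xi}\rangle .$$
By (9), $\psi(0)<0<\psi(\alpha)$. A constant minus a sinusoid has at most two zeros on this interval, so $\psi$ changes sign exactly once. The distance first decreases and then increases, which proves the inequality. ∎

### Proof of Proposition 3.4

Fix a time and restrict the endless gait to $[0,L]$. The values $F_0=F(0-)$ and $M_0=M(0)$ are bounded by $qh$ and $\tau$. Suppose we add a load density $\rho$ on $[0,R]$ with
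$$\int\rho\,ds=-F_0,\qquad \int\rho\,\big(z-z(0)\big)\,ds=-iM_0. \tag{10}$$
Integrating (2) from zero initial values then reproduces the original $F$ and $M$ for $s\ge R$.

Use the first $k\ge2$ complete straight parts, each of length $\ell=\lambda-2h$, and let $R=(k+1)\lambda$. Their points have the form $z_c+jd+\xi$. Here $|\xi|\le\ell/2$, the index $j$ takes $k$ values with unit spacing and mean zero, and $d=\int_0^\lambda T\,ds$ has positive imaginary part. Also $z_c-z(0)=kd/2+O(1)$.

Take $\rho=\rho_1+\rho_2j+\rho_3\xi$ on these parts. Then (10) becomes
$$\rho_1k\ell=-F_0,\qquad \rho_2\frac{\ell(k^3-k)}{12}\,d+\rho_3\frac{k\ell^3}{12}=F_0\big(z_c-z(0)\big)-iM_0 .$$
The numbers $d$ and $1$ form a real basis of $\mathbb C$. Thus $\rho_1,\rho_3=O(k^{-1})$ and $\rho_2=O(k^{-2})$, uniformly in time and in $L$.

For a fixed large $k$ we obtain $|\rho|\le q$, so the new load is nonnegative. It is still supported where $w=0$, and the new moment on $[0,R]$ is bounded independently of $L$. The other end is treated in the same way. ∎

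### Proof of Proposition 3.5

Put $\eta=\tau_h/(\mu\tau_*)\le1/2$. Give the arch load density $\eta q$, give each of its ends the point load $(1-\eta)qh$, and keep density $q$ on the straight parts.

On the arch, $F=(1-\eta)qx$ and $M$ is even. Over half the arch, $M$ traces a curve of length $(1-\eta)qh^2/2=2\tau$. Choose its additive constant to put the arc-length midpoint of this curve at zero. Then $|M|\le\tau$.

The sliding friction density $-\mu\eta q\,w/|w|$ is even. Take $n$ to be its odd primitive on the arch and zero elsewhere. The static force needed at each end has size at most $\mu\eta qh\le\mu(1-\eta)qh$, so it lies in the friction cone. The moment $N$ is even and varies by at most $\mu\eta qh^2/2=2\tau_h$. A suitable additive constant gives $|N|\le\tau_h$.

Finally, with $\alpha=Kh$,
$$|G(\alpha)|\ge\int_0^\alpha\xi\cos\big(\xi-\tfrac{2\alpha}3\big)\,d\xi\ge\frac{\alpha^2}{2}\Big(1-\frac{\alpha^2}{36}\Big).$$
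Substitution in (8) proves the claim. ∎

## Appendix B: The equality case

Choose units with $q=\tau=1$, so that $r=1$.

**Lemma B.1.** *Suppose $|\kappa|\le K\le1/2$. Every unloaded interval is shorter than $9/2$, and $|F|\le3$ at points more than distance 1 from the ends. In a slip-free motion, $u$ takes both signs on every active span.*

*Proof.* On an unloaded interval of length $9/2$, the function $F$ is affine with slope 1. On one half it has constant sign, with $\int|F|\ge81/32$. On that half, $T$ stays within angle $9/16$ of its middle value. By (2), $M$ changes by at least $\frac{81}{32}\cos\frac9{16}>2$, contradicting $|M|\le1$.

We have $dF\le ds$. If $F(s)<-3$, then $F<0$ on $[s,s+1]$ and $\int_s^{s+1}|F|>5/2$. This changes $M$ by more than $\frac52\cos\frac14>2$. If $F(s)>3$, use $[s-1,s]$ instead.

On a span, (1) gives $\int uT\,ds=0$. The tangents there lie in an open half-plane, since they turn by less than $9/4<\pi$. So $u$ either vanishes almost everywhere or takes both signs. ∎

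Now assume the hypotheses of Theorem 4.1. Equality holds throughout
$$W|D|=\iint\langle M,e\rangle\,d\nu\,dt\le B\le4KL .$$
Hence $B=4KL$ and, at almost every time,
$$\nu^+\text{ is supported on }H_+=\{M=e\},\qquad \nu^-\text{ is supported on }H_-=\{M=-e\}. \tag{11}$$
Fix such a time and put $\gamma=\langle iT,e\rangle$.

We use the following observation. A contact point $a$ is either the left end of a span or a limit of contact points from the right. In the second case, difference quotients in (1) give $u(a+)=0$. Thus **$u(a+)=0$ unless an active span begins at $a$**. The corresponding statement holds on the left.

**Lemma B.2.** *The function $\gamma$ does not vanish on the closure of any active span.*

*Proof.* Only the case $K\le1/6$ needs proof. Let $I$ be an active span. We first find points of both $H_+$ and $H_-$ in a closed interval $J\supset I$ of length less than 9.

If $\nu$ has both signs in $I$, this follows from (11). Otherwise $u$ is monotone on $I$. Suppose it is nonincreasing, the other case being symmetric. By Lemma B.1, $I$ meets $H_-$ and $u(a'-)<0$ at its right end $a'$. Either $u(a'+)=0$, or another active span begins at $a'$ and $u$ takes a positive value there. In both cases $\nu^+$ charges $a'$ or that next span. This gives $J$ and points $s_\pm\in H_\pm\cap J$.

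Put $\sigma=\langle M,T\rangle$. Since $M'$ is perpendicular to $T$,
$$|\sigma'|=|\kappa\langle M,iT\rangle|\le K\sqrt{1-\sigma^2}.$$
Therefore $\arcsin\sigma$ is $K$-Lipschitz, as one sees by differentiating $\arcsin(\beta\sigma)$ and letting $\beta\uparrow1$. The function $\phi=\arcsin\langle e,T\rangle$ is also $K$-Lipschitz.

At $s_\pm$ we have $\arcsin\sigma=\pm\phi$, so $|\phi(s_+)+\phi(s_-)|\le K|s_+-s_-|$. For every $s\in J$ it follows that
$$2|\phi(s)|\le K\big(|s_+-s_-|+|s-s_+|+|s-s_-|\big)\le2K|J|<3<\pi .$$
Thus $T(s)$ is not parallel to $e$. ∎

### Proof of Theorem 4.1

**(i)** Let $(a,a')$ be active, and suppose $\gamma>0$ on its closure. If $\gamma<0$, interchange $H_+$ with $H_-$ and reverse the sign of $u$ below.

On the span, $\langle M,e\rangle'=F\gamma$ and $F$ is strictly increasing. So $\langle M,e\rangle$ has no interior local maximum, and an interior local minimum can occur only at the zero of $F$. By (11), the restriction of $\nu$ to the span is at most a single negative atom, at a point $b$ with $F(b)=0$.

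Since $\int u\gamma\,ds=0$ and the span is active, this atom is present. Thus $M(b)=-e$, and
$$u=u_1>0\ \text{ on }(a,b),\qquad u=u_2<0\ \text{ on }(b,a').$$

An adjacent active span has the same sign of $\gamma$, by Lemma B.2, and hence the same order of signs of $u$. With the observation above, this gives $u(a-)\le0\le u(a'+)$. So $\nu$ has positive atoms at $a$ and $a'$, and $M(a)=M(a')=e$.

Finally, (1) gives
$$u_1\big(z(b)-z(a)\big)+u_2\big(z(a')-z(b)\big)=0,$$
which is the stated collinearity.

**(ii)** Reverse $s$ if necessary so that $c>0$, and let $\lambda$ be the wavelength. Here $u=-c\kappa$, so $w+cT$ is constant in $s$ and $w$ has period $\lambda$.

By (i), $\langle w,e\rangle>0$ inside each active span. The active spans are therefore the components of $\{w\ne0\}$, and they repeat with period $\lambda$. Each has length at least 4, because $2=|M(b)-M(a)|\le(b-a)^2/2$, and similarly on the other side. Outside them $w=0$, so $\kappa=0$ almost everywhere.

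Each active span consists of two arcs of opposite curvature, and spans that touch have the same order of signs. The number of maximal intervals of positive curvature per wavelength thus equals the number of active spans. The single-swing condition makes this number one.

Since $B=4KL$, the two curvatures are $K$ and $-K$. Periodicity of $\theta_0$ makes the arcs equal in length, say $h$. Now $F=s-b$ and $|M(b)-M(a)|=2$ give $|G(Kh)|=2K^2$, which is (6). The condition $w(a)=0$ fixes the velocity as in (7). ∎

## Appendix C: The speed limit

**Lemma C.1.** *Let $y$ be periodic and continuously differentiable, with $y'$ 1-Lipschitz. Suppose every closed interval of length 6 contains a zero of $y$. Then the mean of $y$ is at most $3/2$, with equality only for translates of $y_*$.*

*Proof.* Put $\Phi(v)=\frac32v+\frac13v^3$. We show that every component $I$ of $\{y\ne0\}$ satisfies
$$\int_I\Big(y-\frac32+\frac{d}{dx}\Phi(y')\Big)dx\le0. \tag{12}$$
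Let $a,b\ge0$ be the absolute values of the slopes at its ends.

First let $y>0$ on $I=(-3,3)$. Integration by parts gives
$$\int_Iy=\int_I\frac{x^2-4}{2}\,y''\,dx+\frac52(a+b)\le\frac{23}3+\frac52(a+b).$$
Since $v\le(v^3+2)/3$ for $v\ge0$, this is at most $9+\Phi(a)+\Phi(b)$. Equality requires $a=b=1$ and $y''=\operatorname{sign}(x^2-4)$, which means $y=y_*$ on $I$.

For a positive component of length $6\beta$ with $\beta\le1$, apply this inequality to $\beta^{-2}y(\beta x)$ after centering. The result is
$$\int_Iy\le\frac32\beta^2\big(|I|+a+b\big)+\frac{a^3+b^3}{3}.$$
This implies (12), strictly unless $\beta=1$.

If $y<0$ on $I$, then $|I|\ge a+b$. At distance $x\le a$ from the end with absolute slope $a$, we have $y\le-ax+x^2/2$, and similarly at the other end. Hence $\int_Iy\le-(a^3+b^3)/3$, and (12) follows. Equality requires $|I|=a+b$ and $y''=1$.

On the zero set of $y$, both $y'$ and $y''$ vanish almost everywhere, so the integrand in (12) equals $-3/2$. Summing over a period proves the bound.

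In the equality case, the zero set is null and (12) is an equality on every component. A positive component ends with slope $-1$. It is followed by a negative component with $y''=1$, which has length 2 and ends with slope 1. The next component is positive, and the pattern repeats. ∎

### Proof of Theorem 5.1

Choose units with $\Omega=q=1$ and $\tau=9/4$. Then $16r/3=8$ and $\frac23\Omega\tau/q=3/2$.

**(i)** At a fixed time, use the coordinate $x=\operatorname{Re}z$ and put $y=\operatorname{Im}w$ and $m=\operatorname{Im}M$. Equations (1) and (2) give
$$y_x=u,\qquad |y_{xx}|\le\sec A,\qquad m_x=F .$$
On a span, $m_{xx}=\sec\theta\ge1$. If its length in $x$ is $\ell$, the second difference of $m$ over its ends and midpoint gives $\ell^2/4\le4\tau$. Thus $\ell\le6$.

Lemma C.1 applies to $\pm y\cos A$, so the mean of $y$ in $x$ has size at most $\frac32\sec A$. Both $y$ and $u$ are bounded by absolute constants. The means in $s$ and $x$ therefore differ by $O(A^2)$.

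Also $(\operatorname{Re}w)_x=-u\tan\theta$ and $w$ vanishes at contacts, so $\operatorname{Re}w=O(A)$. Combining the two components gives $|V|\le\frac32+O(A^2)$.

**(ii)** Now let $x=s-ct$ with $c=2/A$, and take
$$\theta=\frac A2\Big(\frac32-y_*(x)\Big),\qquad w=c\big(e^{3iA/4}-e^{i\theta}\big).$$
Then $|\theta|\le A$, $|\kappa_t|=1$, and $w=0$ at $x=\pm3$ modulo 8. Since $\theta(x+4)=-\theta(x)$,
$$\operatorname{Im}V=c\sin\frac{3A}4\ge\frac32\Big(1-\frac{3A^2}{32}\Big),$$
which is the claimed speed.

Place a load of 4 at each contact. Take $F=x$ on $(-3,3)$ and $F=x-4$ on $(3,5)$. Then $M$ is even about both 0 and 4, and hence periodic.

On $[0,3]$, $M$ traces a curve of length $9/2=2\tau$. Put its arc-length midpoint at zero, so that $|M|\le\tau$ there. On $[3,4]$ we have $M=i(\tau X-\rho Y)$, where $0\le\rho\le1/2$ and $X,Y$ are weighted averages of tangents. Since $\langle X,Y\rangle\ge\cos2A$,
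$$|M|^2\le\tau^2-2\tau\rho\cos2A+\rho^2\le\tau^2 .$$

**(iii)** By (i), $|V|\to3/2$ outside a vanishing fraction of the cycle. Take any sequence of instants along which this convergence holds, with the origin of $x=\operatorname{Re}z$ at $s=0$.

The functions $y$ from (i) have uniformly bounded values, slopes and second derivatives, and their periods tend to $L$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging locally in $C^1$. Its limit has period $L$, satisfies the hypotheses of Lemma C.1, and has mean $\pm3/2$. It is therefore a translate of $\pm y_*$, and $L$ is a multiple of 8.

Since $dx/ds\to1$ uniformly, the convergence also holds in the coordinate $s$. The instants were arbitrary, so (iii) follows. ∎

## Appendix D: The turning limit

### Proof of Theorem 5.2

Set $q=\tau=1$, and let $\chi$ be the weight of one section. Then $\int\chi=\Lambda$ and $\int|\chi'|=2$. Applying the proof of Theorem 3.1 to $\int\chi w\,dF$ gives
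$$\int\chi w\,ds=\int\chi M\,d\nu+\int\chi'\,(Mu-Fw)\,ds. \tag{13}$$
Over one cycle, the absolute value of the first term on the right integrates to at most $4K\Lambda$.

For $s$ in the section, put $E(s,t)=|\nu|\big([s-\frac92,s+\frac92]\big)$. The single-swing condition gives $\int E\,dt\le36K$.

By Lemma B.1, $s$ is either a contact point or lies in a span shorter than $9/2$. On such a span, $u$ vanishes or takes both signs, so $|u|\le E$ and $|w|\le\frac94E$. On the contact set, $w=0$ and $u=0$ almost everywhere. Since $|F|\le3$,
$$\int|Mu-Fw|\,dt\le36K\big(1+\tfrac{27}4\big)=279K .$$

By (13), each center travels at most $4K+558K/\Lambda\le4K(1+140/\Lambda)$ per cycle. The line joining the centers therefore turns by at most $8K(1+140/\Lambda)/\Delta$ per cycle. Dividing $2\pi$ by this angle and restoring units proves the theorem. ∎
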